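# Diversity and Optimal Robustness in Byzantine Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning systems combine vectors reported by $n$ workers, $f$ of which may be adversarial. The standard guarantee bounds the squared distance from the aggregate to the honest mean by $\kappa$ times the honest variance. Every rule has $\kappa\ge f/(n-2f)$, but no rule was known to reach this value. We close the gap by reading the variance as the diversity of an ensemble, and we answer three questions: which rule is optimal, how to compute it, and how many adversaries learning can tolerate. Our rule reweights its inputs through a convex program that penalizes diversity. It has $\kappa=f/(n-2f)$ for all $n>2f$, in every dimension and norm, even when the variance is measured along a single worst direction. This gives the exact breakdown point and error floor of heterogeneous Byzantine learning, and the exact worst-case spectral threshold for Byzantine gossip. At high confidence, a variant of the rule estimates a heavy-tailed mean in any dimension with the optimal one-dimensional constant.

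## 1 Introduction

Averaging is the basic step of distributed learning, and one faulty worker can move an average anywhere. Byzantine-robust methods therefore replace the average by another aggregation rule (Blanchard et al., 2017; Yin et al., 2018; Karimireddy et al., 2021).

The accuracy of such a rule depends on how much the honest workers disagree, since an adversary can hide in that disagreement. Allouah et al. (2023a) measure this by the *robustness coefficient* $\kappa$, the worst ratio of the squared aggregation error to the honest variance. They prove that every rule has
$$\kappa\ \ge\ \kappa^\star:=\frac{f}{n-2f}.$$

To our knowledge, it has remained open whether any rule attains $\kappa^\star$, even with unlimited computation. More than a constant is at stake. Under the usual model of heterogeneous data, the convergence guarantee for robust gradient descent requires $\kappa B^2<1$, where $B$ measures heterogeneity (Allouah et al., 2023c). Any slack in $\kappa$ thus leaves a range of corruption levels where learning is known neither to be possible nor to be impossible. Decentralized networks have a similar gap (Gaucher et al., 2025).

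We settle the question with an idea from ensemble theory. Ortega, Cabañas and Masegosa (2021), extending Krogh and Vedelsby (1995), express the loss of an ensemble through the average loss of its members minus their *diversity*. They write diversity as a pairwise quantity and reward it during training. The honest variance is exactly their diversity for the squared loss. We reverse the sign and choose weights that penalize it. Their decomposition then proves that these weights are optimal, and the pairwise form shows that finding them is a convex problem.

Our contributions are: a rule with coefficient exactly $\kappa^\star$; algorithms that compute it or match its guarantee to any precision; the exact limits of Byzantine learning and gossip; and sharp constants for mean estimation under contamination and heavy tails.

## 2 Related Work

### Diversity Decompositions

Ortega et al. (2021) and Wood et al. (2023) use diversity to explain why ensembles generalize. Eaton et al. (2026) use the two-member decomposition to bound the disagreement between independently trained models. These works have no adversary. Here the decomposition is applied to an ensemble whose members are unknown, namely the honest workers.

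### Byzantine Aggregation

Allouah et al. (2023a) bound the coefficient by $6(1+\kappa^\star)$ for Krum and by $6\kappa^\star(1+\kappa^\star)$ for the trimmed mean. Their nearest-neighbor mixing step yields a constant multiple of $\kappa^\star$. Allouah et al. (2023b) replace the variance by the largest eigenvalue of the honest covariance, and obtain $4\kappa^\star(1+\kappa^\star)$ by a search over subsets. We obtain $\kappa^\star$ for both notions.

Allouah et al. (2023c) show that heterogeneous learning is impossible when $f/n\ge 1/(2+B^2)$. Their algorithm reaches this threshold provided that a rule with coefficient $\kappa^\star$ exists. Gaucher et al. (2025) reduce robust gossip to a robust summation problem. Their implementable rule loses a factor of two, and their lossless rule needs oracle information about the honest nodes. We supply the missing rule in both settings. The two reductions are theirs, and iterating a robust sum around the current estimate follows Karimireddy et al. (2021).

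### Robust Mean Estimation

Reweighting points to shrink the top eigenvalue of their covariance goes back to Diakonikolas et al. (2016). Cheng et al. (2020) and Zhu et al. (2022) analyze it as a nonconvex problem. For a corrupted fraction $\varepsilon$, Chen et al. (2025) reach the optimal order $\sqrt{\varepsilon/(1-2\varepsilon)}$ by sum-of-squares programming. Our objective differs in combining the logarithm of that eigenvalue with Owen's (1988) empirical likelihood. For the ordinary variance, its weights are those of a Student-type M-estimator (Kent and Tyler, 1991).

For heavy-tailed real data, Catoni (2012) and Lee and Valiant (2021) attain the optimal error $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$. In dimension $d$, Lugosi and Mendelson (2019) attain the optimal order. When $d\ll\log(1/\delta)\ll n$, combining one-dimensional estimates loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta et al. (2024) improve this factor slightly and leave the best constant open. We show that no factor is lost.

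## 3 Preliminaries

Fix integers $f\ge1$ and $n>2f$, and inputs $x_1,\dots,x_n\in\mathbb R^d$. An *ensemble* is a distribution $\rho$ on $\{1,\dots,n\}$, with mean $\mu_\rho=\sum_i\rho_ix_i$. We identify a set $S$ of indices with the uniform distribution on it.

Let $\mathcal Q$ be a compact set of positive semidefinite matrices. Write $\|z\|_Q^2=z^\top Qz$, and assume that $\|z\|=\max_{Q\in\mathcal Q}\|z\|_Q$ is a norm. The *average loss* of $\rho$ at $y$ and the *diversity* of $\rho$ are
$$\mathbb L(\rho,y)=\max_{Q\in\mathcal Q}\sum_i\rho_i\|x_i-y\|_Q^2,\qquad \mathbb D(\rho)=\mathbb L(\rho,\mu_\rho).$$

*Total diversity* $\mathbb D_{\rm tr}$ takes $\mathcal Q=\{I\}$. It is the trace of the covariance, and the norm is Euclidean.

*Spectral diversity* $\mathbb D_{\rm op}$ takes $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q=1\}$. It is the largest eigenvalue of the covariance, and the norm is again Euclidean. It can be $d$ times smaller than $\mathbb D_{\rm tr}$.

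*Weak diversity* for an arbitrary norm takes $\mathcal Q=\{vv^\top:\|v\|_*\le1\}$, where $\|\cdot\|_*$ is the dual norm.

Statements about $\mathbb D$ without a subscript hold for every $\mathcal Q$. A rule $F$ is *$(f,\kappa)$-robust* if, for all inputs and all sets $S$ of size $n-f$,
$$\|F(x_1,\dots,x_n)-\mu_S\|^2\le\kappa\,\mathbb D(S).$$
The rule knows $f$, but it knows neither $S$ nor $\mathbb D(S)$.

## 4 Diversity and Robustness

### 4.1 Bounding the Error of an Aggregate Using Diversity

We begin with the decomposition and the pairwise formula, in the form that we need.

**Lemma 1.** *For every $\rho$ and $y$,*
$$\mathbb D(\rho)\le\mathbb L(\rho,y)\le\|\mu_\rho-y\|^2+\mathbb D(\rho),\qquad \mathbb D(\rho)=\max_{Q\in\mathcal Q}\sum_{i<j}\rho_i\rho_j\|x_i-x_j\|_Q^2.$$
*For total diversity, the second inequality is an equality.*

Our rule $A_f$ is defined as follows. If some vector occurs at least $n-f$ times among the inputs, we call the inputs *degenerate* and return that vector. Otherwise we return $\mu_\rho$, where $\rho$ minimizes
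$$J(\rho)=f\log\mathbb D(\rho)-\sum_{i=1}^n\log\rho_i$$
over ensembles with positive weights. The minimizer exists and is unique (Appendices A and B).

**Theorem 2 (Optimal robustness).** *For all inputs and every set $S$ of size $h\ge n-f$,*
$$\|A_f(x_1,\dots,x_n)-\mu_S\|^2\le\frac{f}{h-f}\,\mathbb D(S).$$
*In particular, $A_f$ is $(f,\kappa^\star)$-robust. No rule that is $(f,\kappa)$-robust for a finite $\kappa$ has a smaller constant for any such $h$.*

The rule is therefore also optimal when fewer than $f$ workers misbehave. As an example, take $n=3$, $f=1$ and total diversity. Then $e^{J}=\sum_i a_i^2/\rho_i$, where $a_i$ is the length of the side opposite $x_i$. Hence $\rho_i\propto a_i$, and the rule returns the incenter of the triangle.

The proof uses the decomposition twice. First, moving weight from $\rho$ towards $S$ raises diversity at a rate controlled by $\mathbb L(S,\mu_\rho)$. The optimality of $\rho$ then gives $\|\mu_\rho-\mu_S\|^2\le(f/h)\,\mathbb L(S,\mu_\rho)$. Second, this average loss splits into the same error plus $\mathbb D(S)$, and we solve for the error.

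For regression ensembles, the theorem has the following consequence.

**Corollary 3.** *With total diversity, for every target $y$ and every $S$ of size $n-f$,*
$$\|A_f(x_1,\dots,x_n)-y\|^2\le\frac{n-f}{n-2f}\,\mathbb L(S,y).$$

### 4.2 How to Compute the Weights?

The objective need not be convex in $\rho$. Because diversity is pairwise, it is convex in the logarithms of the weights.

**Theorem 4.** *Put $\rho_i=e^{u_i}/\sum_je^{u_j}$. Then $J$ is a convex function of $u$. For total or spectral diversity, rational inputs and $\eta\in(0,1)$, an $(f,(1+\eta)\kappa^\star)$-robust output can be computed in time polynomial in the input length and $\log(1/\eta)$.*

For total diversity there is a much simpler algorithm. Take vectors $z_i$, weights $a_i>0$ and a budget $b>0$. If the nonzero $z_i$ have total weight at most $b$, set $T_b=0$. Otherwise set
$$T_b=\sum_i a_i\frac{\omega}{\omega+\|z_i\|^2}\,z_i,\qquad\text{where }\omega>0\text{ solves }\quad\sum_ia_i\frac{\|z_i\|^2}{\omega+\|z_i\|^2}=b.$$

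**Lemma 5.** *In the Euclidean norm, every $S$ with $\sum_{i\notin S}a_i\le b$ satisfies*
$$\Big\|T_b-\sum_{i\in S}a_iz_i\Big\|^2\le b\sum_{i\in S}a_i\|z_i\|^2.$$

This is the robust summation property of Gaucher et al. (2025), with constant one and no oracle.

**Corollary 6.** *Let $y_0$ be the coordinate-wise median, and let $y_{k+1}=y_k+T_f/(n-f)$, where $T_f$ is computed from $z_i=x_i-y_k$ and $a_i=1$. For every $S$ of size $n-f$,*
$$\|y_k-\mu_S\|^2\le\Big(\kappa^\star+n\Big(\frac f{n-f}\Big)^k\Big)\mathbb D_{\rm tr}(S).$$

Each step takes $O(nd)$ arithmetic operations and the solution of one monotone scalar equation.

### 4.3 How Many Adversaries Can Learning Tolerate?

Let each worker in an unknown honest set $H$ of size $n-f$ hold a differentiable loss $L_i$. Assume that their average $L_H$ is bounded below and has a $\beta$-Lipschitz gradient. The losses are *$(G,B)$-dissimilar* if, for all $\theta$,
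$$\frac1{n-f}\sum_{i\in H}\|\nabla L_i(\theta)-\nabla L_H(\theta)\|^2\le G^2+B^2\|\nabla L_H(\theta)\|^2.$$
The server iterates $\theta_{t+1}=\theta_t-F_t/\beta$, where $F_t$ is the output of $A_f$, with total diversity, on the reported gradients.

**Theorem 7.** *Suppose that $f/n<1/(2+B^2)$, and let $\mathcal E=\dfrac{fG^2}{n-(2+B^2)f}$. For $(G,B)$-dissimilar losses and every adversary,*
$$\frac1T\sum_{t<T}\|\nabla L_H(\theta_t)\|^2\le\mathcal E+\frac{2\beta\,(L_H(\theta_0)-\inf L_H)}{(1-\kappa^\star B^2)\,T}.$$
*Conversely, every algorithm, even one that knows $G$ and $B$, has a $(G,B)$-dissimilar instance with $L_H$ a strongly convex quadratic on which its output satisfies $\mathbb E\|\nabla L_H(\hat\theta)\|^2\ge\mathcal E$. If $f/n\ge1/(2+B^2)$, its worst-case error is unbounded.*

So the breakdown point is exactly $1/(2+B^2)$, and below it the best limiting error is exactly $\mathcal E$.

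Now remove the server. Nodes communicate over a graph with symmetric edge weights $a_{ij}$, and each honest node has edge weight at most $b$ to Byzantine neighbors. Let $\lambda_2$ and $\lambda_{\max}$ be the second smallest and the largest Laplacian eigenvalues of the honest subgraph. Node $i$ updates $x_i'=x_i+\gamma T_b$, where $T_b$ is computed from the weights $a_{ij}$ and the received values minus $x_i$.

**Theorem 8.** *If $\lambda_2>2b$ and $0<\gamma\le1/\lambda_{\max}$, then*
$$\frac1{|H|}\sum_{i\in H}\|x_i'-\mu_H\|^2\le\big(1-\gamma(\lambda_2-2b)\big)\,\mathbb D_{\rm tr}(H).$$
*No one-round rule guarantees a factor below one on all instances with $\lambda_2=2b$.*

By Lemma 1, the left side is the new diversity plus the squared drift of the honest mean. Both decay geometrically, so the honest nodes converge to a common value. The impossibility statement is due to Gaucher et al. (2025), whose implementable rule needs $\lambda_2>4b$.

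### 4.4 How to Exploit Diversity to Estimate a Mean?

With spectral diversity, Theorem 2 already gives the exact constant for mean estimation with added outliers and unknown variance. The rule also handles an adversary who replaces points.

**Corollary 9.** *Let $n$ clean points have mean $\mu$ and diversity at most $\sigma^2$, and let at most $f=\varepsilon n$ of them be replaced. Then*
$$\|A_f-\mu\|\le c(\varepsilon)\,\sigma\sqrt{\frac{\varepsilon}{1-2\varepsilon}},\qquad c(\varepsilon)=\frac{1+\sqrt{1-2\varepsilon}}{\sqrt{1-\varepsilon}}\le2.$$
*For spectral diversity, no estimator has a constant below $\sqrt2$. If $1/\varepsilon$ is an integer and $d\ge1/\varepsilon$, none has a constant below $2\sqrt{(1-\varepsilon)(1-2\varepsilon)}$.*

Thus $c(\varepsilon)$ is asymptotically optimal as $\varepsilon\to1/2$, and also as $\varepsilon\to0$ in high dimension.

Finally, let $x_1,\dots,x_n$ be independent draws from a distribution with mean $\mu$ and covariance at most $\sigma^2I$, where $\sigma$ is known. Write $\Lambda=\log(1/\delta)$. We now use a linear penalty. Let $w\in(0,\infty)^n$ minimize
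$$\sum_i(w_i-1-\log w_i)+\frac{\Lambda}{3n\sigma^2}\,|w|\,\mathbb D_{\rm op}\Big(\frac w{|w|}\Big),\qquad |w|=\sum_iw_i,$$
and put $\hat\mu=\sum_iw_ix_i/|w|$.

**Theorem 10.** *There is an absolute constant $C$ with the following property. If $\eta\in(0,1)$, $\Lambda\ge Cd/\eta^3$ and $n\ge C\Lambda/\eta^4$, then with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|\le(1+\eta)\,\sigma\sqrt{\frac{2\log(1/\delta)}n}.$$

The constant $\sqrt2$ cannot be lowered even for Gaussian data on the line (Catoni, 2012). This determines the best constant in the regime studied by Gupta et al. (2024).

## 5 Discussion and Limitations

The decomposition that explains the benefit of an ensemble also determines how far an adversary can move it. The cost is exactly $f/(n-2f)$ times the honest diversity, and it does not depend on the dimension or the norm.

Several limitations remain. The algorithms reach $\kappa^\star$ to any prescribed precision, but only the one for total diversity is fast, and we report no experiments. Theorem 7 uses exact gradients. Corollary 9 leaves the constant undetermined for intermediate $\varepsilon$. Theorem 10 needs $\sigma$, does not cover $d\gtrsim\log(1/\delta)$, and comes with no running-time claim.

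The comparisons in Section 2 reflect the literature known to us, and we have not rechecked the quoted constants against the original papers. None of the proofs depends on them.

## A Bounding the Error of an Aggregate Using Diversity

### A.1 Proof of Lemma 1

For each $Q$, expanding squares gives
$$\sum_i\rho_i\|x_i-y\|_Q^2=\|\mu_\rho-y\|_Q^2+\sum_i\rho_i\|x_i-\mu_\rho\|_Q^2,$$
and the last sum equals $\sum_{i<j}\rho_i\rho_j\|x_i-x_j\|_Q^2$. Maximize over $Q$. ∎

### A.2 Proof of Theorem 2

For nondegenerate inputs, let $r$ and $R$ be the smallest and largest nonzero distances between inputs. We first prove a statement that also covers approximate minimizers.

**Lemma A.** *Suppose that the inputs are nondegenerate.*

*(i) $J$ attains its minimum, and every minimizer has $\min_i\rho_i\ge n^{-n}\big(r^2/(nR^2)\big)^f$.*

*(ii) If $J(\rho)\le\min J+\zeta$ with $0<\zeta\le1/16$, then every $S$ of size $h\ge n-f$ satisfies*
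$$\|\mu_\rho-\mu_S\|^2\le\frac f{h-f}\,\mathbb D(S)+6n\sqrt\zeta\,R^2.$$

*Proof.* (i) Given $\rho$, relabel so that $\rho_1\ge\dots\ge\rho_n$. By nondegeneracy, some $j\le n-f$ has $x_j\ne x_1$. The pairwise formula gives $\mathbb D(\rho)\ge\rho_1\rho_jr^2\ge r^2\rho_{n-f}/n$. Also $\prod_i\rho_i\le\rho_{n-f}^f\,\rho_n$. Hence
$$e^{J(\rho)}\ge(r^2/n)^f/\min_i\rho_i.$$
So the continuous function $J$ has compact sublevel sets. The uniform ensemble has $e^J\le R^{2f}n^n$, which gives the bound on the weights.

(ii) Write $y=\mu_\rho$, $D=\mathbb D(\rho)>0$ and $\ell=\mathbb L(S,y)$. Let $\upsilon$ be the uniform distribution on $S$, and put
$$M=\frac1h\sum_{i\in S}\frac1{\rho_i},\qquad M'=n-f+\frac{f\ell}D.$$
For $\tau>0$, let $\rho'=(\rho+\tau\upsilon)/(1+\tau)$. By Lemma 1,
$$\mathbb D(\rho')\le\mathbb L(\rho',y)\le\frac{D+\tau\ell}{1+\tau}.$$
Therefore
$$\begin{aligned}-\zeta\le J(\rho')-J(\rho)&\le f\log\Big(1+\frac{\tau\ell}D\Big)+(n-f)\log(1+\tau)-\sum_{i\in S}\log\Big(1+\frac\tau{h\rho_i}\Big)\\&\le\tau M'-\log(1+\tau M).\end{aligned}$$
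The last step uses $\log(1+t)\le t$, and $\prod_i(1+t_i)\ge1+\sum_it_i$ for $t_i\ge0$. Choose $\tau=\sqrt\zeta/M'$. Since $e^t-1\le t+t^2$ on $[0,1]$,
$$M\le\frac{e^{\zeta+\sqrt\zeta}-1}{\sqrt\zeta}\,M'\le(1+3\sqrt\zeta)\,M'.\tag{1}$$

Next, $\mu_S-y=\sum_i(\upsilon_i-\rho_i)(x_i-y)$. As in the Hammersley–Chapman–Robbins bound, Cauchy–Schwarz gives, for every $Q\in\mathcal Q$,
$$\|\mu_S-y\|_Q^2\le\sum_i\frac{(\upsilon_i-\rho_i)^2}{\rho_i}\cdot\sum_i\rho_i\|x_i-y\|_Q^2\le\Big(\frac Mh-1\Big)D.$$
Maximize over $Q$ and insert (1). Since $f<n-f\le h$ and $D,\ell\le R^2$,
$$\|\mu_S-y\|^2\le\frac fh\,\ell+3\sqrt\zeta\Big(D+\frac fh\,\ell\Big)\le\frac fh\,\ell+6\sqrt\zeta\,R^2.$$
Lemma 1 gives $\ell\le\|\mu_S-y\|^2+\mathbb D(S)$. Rearrange and use $h/(h-f)\le n$. ∎

*Upper bound.* For nondegenerate inputs, apply Lemma A to the minimizer and let $\zeta\to0$. For degenerate inputs, at most $f$ members of $S$ differ from the output $y$. Cauchy–Schwarz then gives $\|\mu_S-y\|^2\le(f/h)\,\mathbb L(S,y)$, and Lemma 1 finishes as before.

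*Lower bound.* We use the example of Allouah et al. (2023a). Take $n-f$ zeros and $f$ copies of a unit vector $e$. The zeros have no diversity, so a robust rule must return $0$. Let $S$ consist of the copies of $e$ and $h-f$ zeros. Then $\|\mu_S\|^2=(f/h)^2$ and $\mathbb D(S)=(f/h)(1-f/h)$. Their ratio is $f/(h-f)$. ∎

### A.3 Proof of Corollary 3

By Theorem 2, Cauchy–Schwarz and Lemma 1,
$$\|A_f-y\|^2\le\Big(\|\mu_S-y\|+\sqrt{\kappa^\star\mathbb D_{\rm tr}(S)}\Big)^2\le(1+\kappa^\star)\,\mathbb L(S,y).\qquad∎$$

## B How to Compute the Weights?

### B.1 Proof of Theorem 4

Degenerate inputs are detected and handled directly. Otherwise, the pairwise formula gives
$$J=f\max_{Q\in\mathcal Q}\log\sum_{i<j}e^{u_i+u_j}\|x_i-x_j\|_Q^2+(n-2f)\log\sum_ie^{u_i}-\sum_iu_i.$$
The first term is a maximum of log-sum-exp functions, so it is convex. Since $n>2f$, the second is convex, and strictly so in every direction except $(1,\dots,1)$. That direction does not change $\rho$, so the minimizing $\rho$ is unique.

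As a function of $u$, $J$ is $2n$-Lipschitz in the maximum norm. By Lemma A(i), it has a minimizer in $[-K,0]^n$, where $K=n\log n+f\log(nR^2/r^2)$ is polynomial in the input length. Evaluating it on this box requires exponentials, logarithms, and a trace or a top eigenvalue. All of these can be approximated in polynomial time.

The ellipsoid method minimizes such a convex function to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$ (Grötschel et al., 1988, Chapter 4). Take $\sqrt\zeta=\eta r^2/(12n^4R^2)$. Every $S$ of size $n-f$ contains two distinct inputs, so $\kappa^\star\mathbb D(S)\ge r^2/n^3$. The additive term in Lemma A(ii) is then at most $\frac\eta2\kappa^\star\mathbb D(S)$. The other half of the tolerance absorbs rounding the output to polynomially many bits. ∎

### B.2 Proof of Lemma 5

Indices with $z_i=0$ can be discarded. If the remaining weight is at most $b$, the claim is Cauchy–Schwarz. Otherwise $\omega$ exists and is unique by monotonicity. Put $\pi_i=\|z_i\|^2/(\omega+\|z_i\|^2)$, so that
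$$\sum_ia_i\pi_i=b,\qquad(1-\pi_i)\|z_i\|^2=\omega\pi_i.$$
The error is $\sum_{i\notin S}a_i(1-\pi_i)z_i-\sum_{i\in S}a_i\pi_iz_i$. By Cauchy–Schwarz with weights $a_i\pi_i$, its squared norm is at most $b$ times
$$\begin{aligned}\sum_{i\in S}a_i\pi_i\|z_i\|^2+\sum_{i\notin S}a_i\frac{(1-\pi_i)^2}{\pi_i}\|z_i\|^2&=\sum_{i\in S}a_i\big(\|z_i\|^2-\omega\pi_i\big)+\omega\sum_{i\notin S}a_i(1-\pi_i)\\&=\sum_{i\in S}a_i\|z_i\|^2+\omega\Big(\sum_{i\notin S}a_i-b\Big).\end{aligned}$$
The last term is nonpositive. ∎

### B.3 Proof of Corollary 6

Lemmas 5 and 1 give
$$\|y_{k+1}-\mu_S\|^2\le\frac f{n-f}\Big(\|y_k-\mu_S\|^2+\mathbb D_{\rm tr}(S)\Big).$$
Since $S$ is a majority, each coordinate of $y_0$ lies in the range of that coordinate over $S$. Hence $\|y_0-\mu_S\|^2\le\sum_{i\in S}\|x_i-\mu_S\|^2\le n\,\mathbb D_{\rm tr}(S)$. Unroll the recursion and use $\sum_{j\ge1}(f/(n-f))^j=\kappa^\star$. ∎

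## C How Many Adversaries Can Learning Tolerate?

### C.1 Proof of Theorem 7

The condition $f/n<1/(2+B^2)$ is equivalent to $\kappa^\star B^2<1$, and then $\mathcal E=\kappa^\star G^2/(1-\kappa^\star B^2)$.

*Upper bound.* Let $g_t=\nabla L_H(\theta_t)$. Smoothness and Theorem 2 give
$$2\beta\big(L_H(\theta_{t+1})-L_H(\theta_t)\big)\le\|F_t-g_t\|^2-\|g_t\|^2\le\kappa^\star G^2-(1-\kappa^\star B^2)\|g_t\|^2.$$
Sum over $t<T$.

*Lower bound.* Work on the real line, and let $\psi(g)=\sqrt{\kappa^\star(G^2+B^2g^2)}$. Choose $a>0$ with $a\le\psi(a)$. If $\kappa^\star B^2<1$ we may take $a^2=\mathcal E$, the case $\mathcal E=0$ being trivial. If $\kappa^\star B^2\ge1$, every $a>0$ is allowed.

Put $g_\pm(\theta)=\beta\theta\pm a$. Since $\psi$ is even and convex, $\psi(g_+)+\psi(g_-)\ge2\psi(a)\ge2a$. So the continuous function
$$c=\frac{\psi(g_-)\,g_++\psi(g_+)\,g_-}{\psi(g_+)+\psi(g_-)}$$
satisfies $|g_\pm-c|\le\psi(g_\pm)$.

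Give $n-2f$ workers a loss with derivative $c$. Split the others into two groups of size $f$, with derivatives $c+\frac{n-f}f(g_\pm-c)$. Let $H_\pm$ consist of the first $n-2f$ workers and the corresponding group. The gradients in $H_\pm$ have mean $g_\pm$ and diversity
$$(g_\pm-c)^2/\kappa^\star\le G^2+B^2g_\pm^2.$$
Both sets are therefore valid honest sets, and their average losses are strongly convex quadratics.

Let all workers follow the protocol with these losses. Then the output $\hat\theta$ has the same law in both instances. Since $g_+^2+g_-^2\ge2a^2$ everywhere, one instance has $\mathbb E\,|\nabla L_H(\hat\theta)|^2\ge a^2$. ∎

### C.2 Proof of Theorem 8

Translate so that $\mu_H=0$. Let $X$ have the honest values as rows, and let $W$ be the honest Laplacian. The update is $X'=(I-\gamma W)X+\gamma E$, where Lemma 5 gives
$$\|E\|_F^2\le b\sum_{i,j\in H}a_{ij}\|x_i-x_j\|^2=2b\,\langle X,WX\rangle.$$
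Expand $X$ and $E$ in an orthonormal eigenbasis of $W$. For components $x,e$ with eigenvalue $\lambda\ge\lambda_2$, convexity gives
$$\|(1-\gamma\lambda)x+\gamma e\|^2\le(1-\gamma\lambda)\|x\|^2+\gamma\|e\|^2/\lambda_2.$$
The same bound holds for $\lambda=0$, because there $x=0$ and $\gamma\le1/\lambda_2$. Summing,
$$\|X'\|_F^2\le\|X\|_F^2-\gamma(1-2b/\lambda_2)\langle X,WX\rangle\le\big(1-\gamma(\lambda_2-2b)\big)\|X\|_F^2.$$

For the converse, take a triangle with edge weights $b$. Any two nodes form an honest subgraph with $\lambda_2=2b$. Let two honest nodes hold $0$ and $1$, and let the third send each of them its own value. Each honest node then has the same view as in an instance where it and the third node are honest and agree. That instance has zero diversity, so the node cannot move. Hence neither node moves, and the factor is one. ∎

## D How to Exploit Diversity to Estimate a Mean?

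### D.1 Proof of Corollary 9

Let $S$ be a set of $n-f$ untouched points. Lemma 1 gives $\mathbb D(S)\le\mathbb L(S,\mu)\le\sigma^2/(1-\varepsilon)$. The Cauchy–Schwarz step of Lemma A, applied to the uniform ensemble on the clean points, gives $\|\mu_S-\mu\|^2\le\sigma^2\varepsilon/(1-\varepsilon)$. Theorem 2 and the triangle inequality prove the upper bound. The bound $c(\varepsilon)\le2$ follows from $(1+t)^2\le2(1+t^2)$ with $t=\sqrt{1-2\varepsilon}$.

For the first lower bound, observe $n-2f$ zeros and $f$ copies each of $+1$ and $-1$. The clean data could have held $2f$ copies of either sign. These two data sets have means $\pm2\varepsilon$ and variance $\sigma^2=2\varepsilon(1-2\varepsilon)$. The error on one of them is at least $2\varepsilon=\sigma\sqrt{2\varepsilon/(1-2\varepsilon)}$.

The second is a simplex example in the spirit of Gupta et al. (2024). Let $k=1/\varepsilon$, and observe $f$ copies of each of the basis vectors $e_1,\dots,e_k$. For any $j$, the clean data could have held $-e_j$ in place of $e_j$. Each such data set has second moment at most $I/k$, so we may take $\sigma^2=\varepsilon$. The $k$ possible means form a regular simplex of circumradius $(2/k)\sqrt{1-1/k}=2\sigma\sqrt{\varepsilon(1-\varepsilon)}$. ∎

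### D.2 Proof of Theorem 10

Rescale so that $\sigma=1$, and let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q=1\}$. We need two lemmas. The first is a two-variable analogue of the inequality behind Catoni's estimator.

**Lemma B.** *For $p\ge0$ and $t\in\mathbb R$,*
$$\log\big(1-t+t^2/3+p\big)\ge\frac{p-t-t^2/6}{1+p}.$$

*Proof.* Note that $1-t+t^2/3\ge1/4$. The derivative in $t$ of the left side minus the right side is
$$\frac{pt+t^3/9}{(1+p)(1-t+t^2/3+p)},$$
which has the sign of $t$. At $t=0$ the difference is $\log(1+p)-p/(1+p)\ge0$. ∎

The second is a PAC-Bayesian bound with Gaussian posteriors, a technique of Catoni and Giulini (2017).

**Lemma C.** *Fix a positive integrable function $\varphi$, numbers $c,u>0$ and an integer $k\ge3$. With probability at least $1-e^{-u}$, all $Q\in\mathcal Q$ satisfy*
$$\sum_i\log\big(\varphi(x_i)+c\|x_i-\mu\|_Q^2\big)\le n\Big(\mathbb E\varphi-1+\frac{k+1}{k-2}\,c\Big)+\frac{k^2d}2+u.$$

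*Proof.* For $g=(g_1,\dots,g_k)\in(\mathbb R^d)^k$, put
$$F_g(x)=\varphi(x)+\frac c{k-2}\sum_j\langle g_j,x-\mu\rangle^2,\qquad m_g=\mathbb E\varphi-1+\frac c{k-2}\sum_j\|g_j\|^2.$$
Then $\mathbb EF_g\le1+m_g\le e^{m_g}$. Let $\tau=1/(kd)$, and take the prior $P_0=N(0,\tau I)^{\otimes k}$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\int e^{-nm_g}\prod_iF_g(x_i)\,dP_0(g)\le e^u.$$
On this event, the Donsker–Varadhan inequality with $P_Q=N(0,Q+\tau I)^{\otimes k}$ gives, for all $Q$,
$$\sum_i\mathbb E_{P_Q}\log F_g(x_i)\le n\,\mathbb E_{P_Q}m_g+\mathrm{KL}(P_Q\|P_0)+u.$$
Here $\mathbb E_{P_Q}\sum_j\|g_j\|^2=k+1$, and
$$\mathrm{KL}(P_Q\|P_0)=\frac k2\Big(\frac1\tau-\log\det(I+Q/\tau)\Big)\le\frac{k^2d}2.$$

It remains to bound the left side from below. Under $P_Q$, $F_g(x)$ has the law of $\varphi(x)+c\|x-\mu\|_{Q+\tau I}^2\,Z$ with $Z=\chi_k^2/(k-2)$. We have $\mathbb E\log Z\ge-\log\mathbb E Z^{-1}=0$. For $a\ge0$, the map $t\mapsto\log(\varphi(x)+ae^t)$ is convex and nondecreasing. Jensen's inequality therefore gives $\mathbb E_{P_Q}\log F_g(x)\ge\log(\varphi(x)+c\|x-\mu\|_Q^2)$. ∎

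*Parameters.* Put
$$s=\sqrt{2\Lambda/n},\qquad\gamma=s^2/6=\Lambda/(3n),\qquad\xi=\eta/8,\qquad k=\lceil3/\xi\rceil+2.$$
Then $(k+1)/(k-2)\le1+\xi$. Let $\mathcal N$ be a $\xi$-net of the unit sphere with $|\mathcal N|\le(3/\xi)^d$. For $C$ large enough, the hypotheses imply
$$k^2d/2+\log(2|\mathcal N|)\le\xi\Lambda,\qquad 7s\le\xi^2.\tag{2}$$

*Step 1: a deterministic inequality.* Define
$$\Gamma(w,y)=\sum_i(w_i-1-\log w_i)+\gamma\max_{Q\in\mathcal Q}\sum_iw_i\|x_i-y\|_Q^2.$$
By Lemma 1, the estimator's objective is $\min_y\Gamma(w,y)$, attained at the weighted mean. This objective is continuous and coercive, so a minimizer $w$ exists, and $(w,\hat\mu)$ minimizes $\Gamma$.

Before maximizing over $Q$, the expression is convex in $w$ and linear in $Q$, and $\mathcal Q$ is compact and convex. The minimax theorem gives
$$\Psi(y):=\min_{w'}\Gamma(w',y)=\max_{Q\in\mathcal Q}\sum_i\log\big(1+\gamma\|x_i-y\|_Q^2\big).$$
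In particular, $\Psi(\hat\mu)\le\Psi(\mu)$.

Let $Q$ attain this maximum at $y=\hat\mu$, and put $p_i=\gamma\|x_i-\hat\mu\|_Q^2$. Then $(w,Q)$ is a saddle point. So $w_i=1/(1+p_i)$, and $Q$ maximizes $\sum_iw_i\|x_i-\hat\mu\|_Q^2$ over $\mathcal Q$.

For a unit vector $v$, put $t_i=s\langle v,x_i-\hat\mu\rangle$. Then $\sum_iw_it_i=0$. Since $vv^\top\in\mathcal Q$, we also have $\sum_iw_it_i^2/6\le\sum_iw_ip_i$. Lemma B yields
$$\sum_i\log\big(1-t_i+t_i^2/3+p_i\big)\ge0\qquad\text{for every unit }v.\tag{3}$$

*Step 2: localization.* Apply Lemma C with $\varphi=1$, $c=\gamma$ and $u=\Lambda+\log2$. By (2), with probability at least $1-\delta/2$,
$$\Psi(\mu)\le\tfrac43(1+\xi)\Lambda\le2\Lambda.$$
Let $\Delta=\|\hat\mu-\mu\|$. Bound both $\Psi(\mu)$ and $\Psi(\hat\mu)$ from below using the projection onto a line containing $\hat\mu-\mu$. The inequality $(1+a^2)(1+b^2)\ge1+(a-b)^2/2$ gives
$$n\log(1+\gamma\Delta^2/2)\le\Psi(\mu)+\Psi(\hat\mu)\le4\Lambda.$$
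Since $4\Lambda/n\le1$ by (2), we get $\gamma\Delta^2/2\le8\Lambda/n$. Hence $\Delta^2\le48$ and $\Delta<7$.

*Step 3: the sharp bound.* For $v\in\mathcal N$, define
$$\varphi_v(x)=1-(1-2\xi)(1+\eta)s^2-s\langle v,x-\mu\rangle+\tfrac13(1+\xi)s^2\langle v,x-\mu\rangle^2.$$
This function is at least $1/4-2s^2>0$. Apply Lemma C to each $\varphi_v$, with $c=(1+\xi)\gamma$ and $u=\Lambda+\log(2|\mathcal N|)$. By (2) and $ns^2=2\Lambda$, with probability at least $1-\delta/2$, all $v\in\mathcal N$ and all $Q\in\mathcal Q$ satisfy
$$\sum_i\log\big(\varphi_v(x_i)+c\|x_i-\mu\|_Q^2\big)\le\Lambda\big[(1+\xi)^2+(1+\xi)-2(1-2\xi)(1+\eta)\big]<0.\tag{4}$$
The last inequality holds because $(1-2\xi)(1+8\xi)\ge1+4\xi>(1+\xi)^2$.

Suppose that both events hold and that $\Delta>(1+\eta)s$. Choose $v\in\mathcal N$ with $\langle v,\mu-\hat\mu\rangle\ge(1-\xi)\Delta$, and let $Q$, $t_i$ and $p_i$ be as in Step 1. Write $z_i=x_i-\mu$. Using $(a+b)^2\le(1+\xi)a^2+(1+1/\xi)b^2$ on both quadratic terms,
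$$1-t_i+\frac{t_i^2}3+p_i\le1-s\langle v,z_i\rangle-(1-\xi)s\Delta+\frac{(1+\xi)s^2}3\langle v,z_i\rangle^2+c\|z_i\|_Q^2+\frac{s^2\Delta^2}\xi.$$
By Step 2 and (2), the last term is at most $\xi s\Delta$. Since $\Delta>(1+\eta)s$, the right side is at most $\varphi_v(x_i)+c\|z_i\|_Q^2$. Taking logarithms and summing, (3) contradicts (4).

Therefore $\Delta\le(1+\eta)s$ with probability at least $1-\delta$. ∎
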